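\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}\newcommand{\cF}{\mathcal F}\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\TT}{\mathbb T}\newcommand{\OO}{\mathbb O}\newcommand{\LL}{\mathbb L}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde{\mathbb O}}\newcommand{\hT}{\widehat{\mathbb T}}
\newcommand{\hull}{\operatorname{hull}}\newcommand{\err}{\operatorname{err}}
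\newcommand{\gap}{\operatorname{gap}}

\title{Agnostic Partially Observable Reinforcement Learning\\ with Imperfect Privileged Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that act from images are often trained with access to the hidden state. Existing efficient algorithms for this setting need either a small observation space, or a decodable state and a function class that contains its decoder. We remove both requirements. For \emph{every} partially observable Markov decision process with finitely many states and an arbitrary observation space, we reduce learning with privileged information to agnostic binary classification and planning in small tabular models. The state labels may be noisy, biased, mostly missing and delayed, provided that their channel is known and invertible. With polynomially many episodes and classifier calls, the learned policy competes with every history-dependent policy that reads each observation through a map from a given class. No realizability is assumed. If the class does represent the one-step posteriors, the policy is near-optimal among all policies. The planning problems inherit the structure of the environment. The running time is quasi-polynomial as soon as some classifier recognizes each state with constant probability, say 1\%. It is polynomial under the deterministic filter condition or with a bounded number of states. We also show that agnostic classification and an invertible label channel are necessary.
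\end{abstract}

\section{Introduction}

Simulators and laboratory sensors reveal state variables that a deployed agent will not see. Teacher--student learning \cite{chen} and asymmetric actor-critic \cite{pinto} use such \emph{privileged information} to split partially observable reinforcement learning (RL) into two easier jobs: supervised learning on the observations, and control of a small latent system.

Cai, Liu, Oikonomou and Zhang \cite{cai} justified this split in two cases. In the first, the partially observable Markov decision process (POMDP) has a \emph{deterministic filter}, so the history determines the state. If a known class contains the exact decoder, a classification oracle suffices. In the second, the POMDP is \emph{observable} and its observations can be enumerated. Then polynomially many episodes and quasi-polynomial time suffice. Both results use exact state labels. The authors left open how to handle function approximation more generally, and how to use labels that are biased, partial or delayed.

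A camera fits neither case. Its images cannot be enumerated, they leave the state uncertain, and no network is known to represent that uncertainty correctly. The agent may have to act in order to gather information, and which part of an image matters depends on what it already believes. This paper shows that the split into supervised learning and latent control still holds.

\paragraph{Contributions.}
We first show that one cannot efficiently search a function class for the best perception map, even with an exact classification oracle (Proposition~\ref{prop:pitfall}). Our main result is an algorithm that matches the best use of the class without finding it (Theorem~\ref{thm:main}). It applies to every POMDP with finite state and action spaces, and it needs only noisy labels after each episode. The algorithm maintains a \emph{surrogate sensor}, which may be far from the true one, and corrects it until neither the function class nor its own optimal policy can tell the two apart. We then show how to plan with the surrogate using tabular models of polynomial size, and derive end-to-end running times (Theorem~\ref{thm:time}). These extend the time and sample bounds of both single-agent results of \cite{cai}. Finally, we show that the classification oracle and the condition on the labels are necessary (Proposition~\ref{prop:necessary}). To our knowledge, this is the first reduction to classification for RL in rich-observation POMDPs that needs neither decodability nor realizability. Table~\ref{tab} compares the guarantees.

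\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llllll}
\toprule
 & POMDP & Observations & Function class & Labels & Computation\\
\midrule
\cite{lee} & any & large & contains the model & exact, delayed & optimistic planning\\
\cite{cai} & det.\ filter & large & contains the decoder & exact, online & SL + poly\\
\cite{cai} & observable & tabular & none & exact, online & quasi-poly\\
\midrule
Here & any & arbitrary & arbitrary & noisy, delayed & SL + tabular planning\\
Here & weakly decodable & arbitrary & has a weak decoder & noisy, delayed & SL + quasi-poly\\
Here & det.\ filter & arbitrary & contains the decoder & noisy, delayed & SL + poly\\
\bottomrule
\end{tabular}
\caption{Learning with privileged information. Every row uses polynomially many episodes. SL denotes a supervised classification oracle, which is realizable in \cite{cai} and agnostic here.}
\label{tab}
\end{table}

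\subsection{Related Work}

\paragraph{RL with privileged information.}
Lee et al.\ \cite{lee} and Guo et al.\ \cite{guo} bound the sample complexity when states, or further observations of them, are revealed in hindsight. They rely on planning oracles, and on tabular or well-specified models. Amortila et al.\ \cite{amortila} reduce RL with hindsight labels to latent RL and online classification when observations are decodable. Song et al.\ \cite{song} study approximate decodability and show that distillation can have irreducible error under stochastic dynamics.

\paragraph{Oracles and agnostic RL.}
For Block MDPs with a realizable decoder class, exploration without state labels is harder than supervised learning \cite{gmr24}, and Rohatgi and Foster \cite{rf} identify minimal oracles. Agnostic policy learning can require exponentially many episodes \cite{sekhari}. Krishnamurthy, Li and Sekhari \cite{kls} make it sample-efficient in Block MDPs by using resets and a tabular emulator, followed by a search over the policy class.

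\paragraph{Planning.}
Golowich, Moitra and Rohatgi \cite{gmr22,gmr23} gave quasi-polynomial algorithms for tabular observable POMDPs. Dobson, Jog and Shiu \cite{djs} extended quasi-polynomial planning to weakly decodable tabular sensors. Our tabular solver follows theirs. Our passage to tabular models adapts sparse sampling \cite{kmn}, random discretization \cite{rust} and likelihood weighting \cite{lim}.

\paragraph{Indistinguishability and calibration.}
Correcting a model until it passes a family of tests is the method of \cite{ttv,hkrr}. For a single decision, the two kinds of tests that we use are those of loss outcome indistinguishability \cite{loi}; see also omniprediction \cite{omni} and decision calibration \cite{zhao}. We extend this argument to sequential decisions, where the learner must collect its own data and the tests depend on a planner over exponentially many histories. We also use optimism at unexplored states \cite{rmax}, rollouts with fixed seeds \cite{pegasus}, and unbiased corrections for label noise \cite{natarajan}. Alternating between planning and refitting a model appears in \cite{ross}.

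\section{Preliminaries}

\subsection{Partially Observable RL (with Imperfect Privileged Information)}

\paragraph{Model.}
A POMDP is a tuple $\cP=(H,\cS,\cA,\cO,\TT,\OO,\mu_1,r)$ with $|\cS|=S$ and $|\cA|=A$. The observation space $\cO$ is an arbitrary measurable space. An episode starts at $s_1\sim\mu_1$. At step $h\in[H]$ the agent sees $o_h\sim\OO_h(\cdot\mid s_h)$ and takes $a_h$, and then $s_{h+1}\sim\TT_h(\cdot\mid s_h,a_h)$. As in \cite{cai}, the reward function is known and $\mu_1,\TT,\OO$ are unknown. We normalize $r_h(s,a)\in[0,1/H]$, so returns lie in $[0,1]$.

\paragraph{Policies and value functions.}
Write $\sigma_h=(o_{1:h-1},a_{1:h-1})$. A policy $\pi\in\Pi$ draws $a_h$ from a distribution determined by $(\sigma_h,o_h)$. Its expected return is $v(\pi)$, and $d_h^\pi(s)=\PP^\pi(s_h=s)$. Its \emph{asymmetric critic} $V_h^\pi(\sigma,o,s)$ is the expected reward from step $h$ onward when $\pi$ is started in state $s$ with history $\sigma$ and current observation $o$. This is defined for all $(\sigma,o,s)$.

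\paragraph{Privileged information.}
The learner runs only policies from $\Pi$. After an episode it receives labels $y_h\sim\LL(\cdot\mid s_h)$ in a finite set $\cY$, drawn independently given the trajectory.

\begin{assumption}[Invertible labels]\label{ass:labels}
The channel $\LL$ is known, and for some $\gamma\in(0,1]$ it satisfies $\|\LL^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all $b,b'\in\Delta(\cS)$.
\end{assumption}

Exact labels have $\gamma=1$. The assumption also covers labels that are missing with probability $1-\gamma$, and any confusion matrix whose diagonal entries are at least $(1+\gamma)/2$. It places no condition on the deployed sensor $\OO$.

\subsection{Function Classes and the Benchmark}

Let $\cF$ be any class of functions $\cO\to[0,1]$. We access it only as follows.

\begin{definition}[Classification oracle]
Given $n_\cF(\eta,\delta)$ independent samples $(o,z)$ from any distribution on $\cO\times\{\pm1\}$, the oracle returns $g:\cO\to[0,1]$ such that, with probability at least $1-\delta$,
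\[
\EE[z\,g(o)]\ge\sup_{f\in\cF}\EE[z\,f(o)]-\eta .
\]
\end{definition}

Predicting $+1$ with probability $f(o)$ has error $\PP(z=1)-\EE[zf(o)]$, so this is ordinary agnostic classification. The output need not belong to $\cF$. For a binary class of VC dimension $D$, empirical risk minimization gives $n_\cF=O((D+\log(1/\delta))/\eta^2)$.

Fix $B\ge1$. Let $\hull_B(\cF)$ be the set of finite sums $\sum_jc_jf_j$ with $f_j\in\cF\cup\{1\}$ and $\sum_j|c_j|\le B$.

\begin{definition}[Approximation error of a policy]
For $\pi\in\Pi$, let
\[
\err(\pi)=\sup_{h,\sigma,s}\ \inf_{g\in\hull_B(\cF)}\ \sup_o\,|V_h^\pi(\sigma,o,s)-g(o)|.
\]
\end{definition}

Only the dependence of the critic on \emph{one observation} is approximated. Its dependence on the history is unrestricted.

\begin{example}[Policies with a perception module]\label{ex:phi}
Let $\Phi$ be a class of maps $\cO\to[m]$. At each step, a \emph{$\Phi$-policy} selects some $\phi\in\Phi$, computes the code $\phi(o_h)$, and takes an action. Both choices may depend arbitrarily on the codes and actions so far. Let $\cF=\{\one[\phi(\cdot)=k]:\phi\in\Phi,\,k\in[m]\}$ and $B=m$. Given $\sigma$ and $s$, the critic is a $[0,1]$-valued function of $\phi(o)$. Hence \emph{every $\Phi$-policy has $\err(\pi)=0$ in every POMDP}.
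\end{example}

We say that $\cF$ \emph{represents the posteriors} if, for all $h$, $s$ and $b\in\Delta(\cS)$, a version of $o\mapsto\PP(s_h=s\mid o_h=o)$ under the prior $s_h\sim b$ lies in $\hull_B(\cF)$. We do not assume this, but we obtain more when it holds.

\subsection{Technical Assumptions for Computational Tractability}

Tabular planning is PSPACE-hard \cite{pt}, so bounds on running time need some structure. The next two conditions play no role in our bounds on episodes and oracle calls. The decoders they mention are unknown to the learner.

\begin{definition}[Weak decoder; after \cite{djs}]\label{def:weak}
The class has a \emph{$\rho$-weak decoder} if for each $h$ there is $D_h:\cO\to\Delta(\cS)$ such that, for every $s$,
\[
D_h(s\mid\cdot)\in\hull_B(\cF)\qquad\text{and}\qquad \EE_{o\sim\OO_h(\cdot\mid s)}D_h(s\mid o)\ge\rho .
\]
\end{definition}

In Example~\ref{ex:phi}, it is enough that a mixture of classifiers in $\Phi$ recognizes each state with probability $\rho$. It is also enough that some $\phi\in\Phi$ turns $\OO_h$ into a $\gamma_o$-observable tabular channel, meaning one that satisfies the inequality of Assumption~\ref{ass:labels} with constant $\gamma_o\in(0,1)$. Such a channel has a decoder with $\rho=\gamma_o^2/9$ by \cite[Theorem~5]{djs}.

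\begin{definition}[Realizable deterministic filter \cite{cai}]\label{def:det}
There are maps $\psi_h$ such that, almost surely under every policy, $s_1=\psi_1(o_1)$ and $s_h=\psi_h(s_{h-1},a_{h-1},o_h)$ for $h\ge2$. All indicators $\one[\psi_1(\cdot)=s']$ and $\one[\psi_h(s,a,\cdot)=s']$ lie in $\hull_B(\cF)$.
\end{definition}

\section{Revisiting Decoder Learning}\label{sec:revisit}

A natural approach is to obtain a perception map from the oracle and then control through it, perhaps refitting the map many times. This can fail even when the model is known. An \emph{exact oracle} receives real weights $u$ on a finite $\cO$ and returns a maximizer of $\sum_ou(o)f(o)$ over $\cF$.

\begin{proposition}[Pitfall of selecting a perception map]\label{prop:pitfall}
For every even $n$ there is a POMDP with $H=A=2$ and $S=2n$, and a random class $\Phi$ with an exact oracle, such that the following holds. Some $\Phi$-policy has value $1/2$. For any algorithm making $q$ oracle calls, with probability at least $1-4qe^{-n/16}$, every policy that reads $o_1$ through just one of the returned functions has value at most $3/8$.
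\end{proposition}

The proof is in Appendix~\ref{app:revisit}. The difficulty is that the value of a sensor is a \emph{convex} function of its emission matrix, while classification maximizes only linear functions of that matrix. Our algorithm therefore combines the functions that the oracle returns. It never identifies the best $\Phi$-policy.

\section{Provable Agnostic Learning with Surrogate Sensors}\label{sec:main}

Fix $\epsilon,\delta\in(0,1/2]$ and put
\[
\Lambda=\frac{SAHB\,|\cY|\log(2/\delta)}{\gamma\epsilon}.
\]
Let $n_\star\ge1$ be the oracle's sample size at accuracy $\Lambda^{-c}$ and failure probability $\delta\Lambda^{-c}$, for a large absolute constant $c$.

\begin{theorem}[Main result]\label{thm:main}
Let $\cP$ be any POMDP and $\cF$ any class, and let Assumption~\ref{ass:labels} hold. Algorithm~1 uses $\Lambda^{O(1)}n_\star$ episodes and $\Lambda^{O(1)}$ oracle calls. With probability at least $1-\delta$, it returns $\widehat\pi\in\Pi$ such that
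\[
v(\widehat\pi)\ \ge\ \sup_{\pi\in\Pi}\big\{v(\pi)-2H\err(\pi)\big\}-\epsilon .
\]
In particular, in Example~\ref{ex:phi} it is within $\epsilon$ of every $\Phi$-policy. If $\cF$ represents the posteriors, then $v(\widehat\pi)\ge\sup_{\pi\in\Pi}v(\pi)-\epsilon$.
\end{theorem}

The algorithms are listed in Appendix~\ref{app:alg}, and the proofs for this section are in Appendix~\ref{app:main}. We use the parameters
\begin{equation}\label{eq:par}
\beta=\frac{\epsilon}{6SH},\qquad W=\frac S\beta,\qquad \lambda=\frac{\epsilon}{8H},\qquad \alpha=\frac{\lambda^2}{36BW}.
\end{equation}

\subsection{The Surrogate Model}

The algorithm proceeds in phases. In each phase it holds sets $\cC_h\subseteq\cS$ of \emph{covered} states. For each $s\in\cC_h$ it also holds a policy $\pi^{h,s}$ that reaches $s$ at step $h$ with probability at least $\beta$.

For nonempty $\cC_h$, let $d_h$ and $\nu_h$ be the laws of $s_h$ and $o_h$ under a uniformly random one of these policies. Then $d_h(s)\ge1/W$ on $\cC_h$, and $\nu_h=\sum_sd_h(s)\OO_h(\cdot\mid s)$. So each covered state has a likelihood ratio
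\[
w^\star_{h,s}=\frac{d\OO_h(\cdot\mid s)}{d\nu_h}\in[0,W].
\]
In general this function cannot be learned. We maintain a substitute $w_{h,s}:\cO\to[0,W]$ and define the \emph{surrogate sensor}
\[
\tO_h(do\mid s)=\frac{w_{h,s}(o)}{Z_{h,s}}\,\nu_h(do),\qquad Z_{h,s}=\EE_{\nu_h}w_{h,s}.
\]

The \emph{surrogate model} uses $\tO$ together with estimates $\widehat\mu_1$ and $\hT_h(\cdot\mid s,a)$, $s\in\cC_h$, each of $\ell_1$ error at most $\alpha$. On entering an uncovered state at step $h$, it stops and pays the largest possible remaining reward, $(H-h+1)/H$. We write $\widetilde v$ for values in this model, and $v^{\rm c}$ for values in the true POMDP under the same stopping rule. Then
\begin{equation}\label{eq:stop}
v^{\rm c}(\pi)\le v(\pi)+\sum_h\sum_{s\notin\cC_h}d_h^\pi(s).
\end{equation}

\begin{definition}[Surrogate planner]\label{def:planner}
A surrogate planner draws $\Lambda^{O(1)}$ observations from the $\nu_h$. With failure probability $\delta'=\delta\Lambda^{-O(1)}$, it returns a deterministic policy $\pi$ with $\widetilde v(\pi)\ge\sup_{\pi'\in\Pi}\widetilde v(\pi')-\epsilon/8$. The policy must read each observation only through the vector $w_h(o)=(w_{h,s}(o))_{s\in\cC_h}$.
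\end{definition}

Section~\ref{sec:plan} constructs a surrogate planner for every POMDP.

\subsection{Testing and Correcting the Surrogate}

For a covered pair $(h,s)$ and a bounded function $u$, define
\[
\Delta_{h,s}(u)=\EE_{\nu_h}\big[(w^\star_{h,s}-w_{h,s})u\big],\qquad
\gap_{h,s}(u)=\big|\EE_{\OO_h(\cdot\mid s)}u-\EE_{\tO_h(\cdot\mid s)}u\big|.
\]
To \emph{test} $u:\cO\to[0,1]$ at $(h,s)$, we compute an estimate $\widehat\Delta$ of $\Delta_{h,s}(u)$ to within $\alpha$ from fresh episodes. The test \emph{fails} if $|\widehat\Delta|>2\alpha$, and we then update
\begin{equation}\label{eq:update}
w_{h,s}\leftarrow\operatorname{clip}_{[0,W]}\big(w_{h,s}+\alpha\operatorname{sign}(\widehat\Delta)\,u\big).
\end{equation}
Each phase starts from $w\equiv1$. The lemmas below assume that all estimates and oracle calls meet their guarantees.

\begin{lemma}[Progress]\label{lem:progress}
At most $SHW/\alpha^2$ tests fail in a phase.
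\end{lemma}

\paragraph{Feature tests.}
At each covered pair, we use the oracle to find functions that approximately maximize and minimize $\Delta_{h,s}$ over $\cF$. We test these two functions, and also $1$ and $w_{h,s}/W$.

\begin{lemma}[Indistinguishability]\label{lem:features}
If all feature tests pass, then at every covered pair:
\begin{enumerate}
\item[(a)] $|Z_{h,s}-1|\le3\alpha$, and $\gap_{h,s}(u)\le|\Delta_{h,s}(u)|+3\alpha$ for all $u:\cO\to[0,1]$;
\item[(b)] $\gap_{h,s}(g)\le9\alpha B\le\lambda$ for all $g\in\hull_B(\cF)$;
\item[(c)] if $\cF$ represents the posteriors, then $\gap_{h,s}(u)\le\lambda$ for all $u:\cO\to[0,1]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Optimism]\label{lem:optimism}
If all feature tests pass, then every $\pi\in\Pi$ satisfies
\[
\widetilde v(\pi)\ge v(\pi)-H(\alpha+\lambda)-2H\err(\pi).
\]
If $\cF$ represents the posteriors, the last term can be dropped.
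\end{lemma}

\paragraph{Policy tests.}
The surrogate may still promise information that real observations do not carry, and its optimal policy $\pi$ will rely on that promise. We detect this with the critic of $\pi$ in the surrogate.

A \emph{seed} $\omega$ consists of an independent draw from $\tO_h(\cdot\mid s)$ for each covered $(h,s)$, and from $\hT_h(\cdot\mid s,a)$ for each covered $(h,s)$ and each $a$. A \emph{trial} consists of a seed and an independent real episode of $\pi$, with histories $\sigma_1,\dots,\sigma_H$. For each covered $(h,s)$, the trial defines a function $u_{h,s}:\cO\to[0,1]$ by
\begin{equation}\label{eq:rollout}
u_{h,s}(o)=\text{the surrogate return of $\pi$ from $(\sigma_h,o,s)$, with all later draws read from $\omega$.}
\end{equation}
We test all these functions, for $J=\lceil(2/\lambda)\log(1/\delta')\rceil$ independent trials.

\begin{lemma}[Detection]\label{lem:detect}
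Suppose that all feature tests pass and $\widetilde v(\pi)>v^{\rm c}(\pi)+H(\alpha+\lambda)$. Then some policy test fails with probability at least $1-\delta'$.
\end{lemma}

A phase ends when both kinds of tests pass. By \eqref{eq:stop}, its policy is then either good in the true POMDP or likely to reach an uncovered state, which we add to the cover.

\section{Provably Efficient Planning with Surrogate Sensors}\label{sec:plan}

The surrogate still has a large observation space. We replace it by a sample. For each $h$ draw $o_{h,1},\dots,o_{h,N}\sim\nu_h$. The \emph{sampled model} has the dynamics and rewards of the surrogate, observations $[N]$, and sensor
\[
\widehat\OO_h(i\mid s)=\frac{w_{h,s}(o_{h,i})}{\sum_jw_{h,s}(o_{h,j})}.
\]
Real observations will usually lie outside the sample. Our policy therefore filters them with $w$, and uses the sampled model only to evaluate the resulting belief. Both lemmas below are proved in Appendix~\ref{app:plan}.

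\begin{lemma}[Reduction to tabular planning]\label{lem:sample}
Suppose that all feature tests pass. There is a surrogate planner that draws $H$ sampled models with $N=\Lambda^{O(1)}$. Each decision of its policy requires the optimal action values of one belief in one of these models, to within $\epsilon/(64H)$. If $\cF$ has a $\rho$-weak decoder and $\epsilon\le\rho$, then, within the planner's failure probability, every sensor $\widehat\OO_h$ has a decoder that recognizes each covered state with probability at least $\rho/2$.
\end{lemma}

\begin{lemma}[Tabular values; part (b) follows \cite{djs}]\label{lem:tabular}
In a sampled model, the optimal action values of any belief can be computed to within $\eta\le1/2$:
\begin{enumerate}
\item[(a)] in time $\operatorname{poly}(N,A)\,(SH/\eta)^{O(S)}$;
\item[(b)] in time $(SANH/(\eta\rho'))^{O(\log(H/\eta)/\rho')}$, if each sensor has a decoder that recognizes each state with probability at least $\rho'$.
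\end{enumerate}
\end{lemma}

We charge unit time for an oracle call and for an evaluation of a returned function, whose values are rationals of polynomial length. We suppress factors polynomial in the input length.

\begin{theorem}[Running time]\label{thm:time}
The guarantee of Theorem~\ref{thm:main} can be achieved in time
\begin{enumerate}
\item[(a)] $n_\star\,\Lambda^{O(1)}(SH/\epsilon)^{O(S)}$ for every POMDP and every class;
\item[(b)] $n_\star\,\Lambda^{O(\log(H/\epsilon)/\rho)}$ if $\cF$ has a $\rho$-weak decoder, for known $\rho\ge\epsilon$;
\item[(c)] $n_\star\,\Lambda^{O(1)}$ under Definition~\ref{def:det}.
\end{enumerate}
The returned policy can be executed within the same bounds.
\end{theorem}

Part (b) allows a classifier that is wrong most of the time, in an environment whose state is never known. The policy still comes within $\epsilon$ of the best history-dependent use of the class, including uses that gather information. For finite $\cO$, take $\cF$ to be the indicators of single observations and $B=|\cO|$. Then $\err\equiv0$, and (b) gives the polynomial-sample, quasi-polynomial-time guarantee of \cite{cai} for observable POMDPs from noisy and delayed labels.

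\section{Necessity of the Requirements}\label{sec:lower}

\begin{proposition}\label{prop:necessary}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\cF$ be a binary class. Any learner with the guarantee of Theorem~\ref{thm:main} for $H=1$, $S=A=B=2$ and exact labels yields a classification oracle for $\cF$ of the same cost.
\item[(b)] Let $\LL$ be any channel on $S\ge2$ states, and let $\gamma\ge0$ be the largest constant for which it satisfies the inequality of Assumption~\ref{ass:labels}. Let $H$ be even. Suppose that a learner finds a $1/4$-optimal policy with probability $2/3$ from $n$ episodes, in every POMDP on these states with $A=2$ and $|\cO|=1$. Then
\[
n\ge\min\Big\{\frac{2^{H/2}}6-1,\ \frac1{6H\gamma}\Big\}.
\]
This holds even if labels and rewards are shown during the episode.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:lower}, uses the standard combination lock for (b). Together with Theorem~\ref{thm:main}, it shows that a fixed known label channel makes all POMDPs learnable from polynomially many episodes exactly when $\gamma>0$.

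The quasi-polynomial time in Theorem~\ref{thm:time}(b) is also unavoidable under the randomized Exponential Time Hypothesis. The theorem covers planning in tabular observable POMDPs, where the oracle is trivial to implement, and \cite{gmr23} proves a quasi-polynomial lower bound for that problem.

\section{Concluding Remarks}

With privileged information, a rich observation space costs no more than agnostic classification, up to polynomial factors, and the remaining work is tabular planning. This holds without decodability, realizability or exact labels.

Three limitations remain. The sample bound is polynomial in the number of latent states, and we have not optimized its degree. The label channel must be known. Finally, the proof is for one agent. In a game, the relevant tests would combine the features of a deviating player with the policies of the others, and we do not know how to search over them with a classification oracle.

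\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Collection of Algorithms}\label{app:alg}

\paragraph{Algorithm 1: Agnostic learning with imperfect privileged information.}
\begin{enumerate}
\item Set $\cC_h=\emptyset$ for all $h$.
\item Run Algorithm~2 to obtain a policy $\pi$.
\item Estimate every $d_h^\pi(s)$ to within $\beta$.
\item If some $s\notin\cC_h$ has estimate at least $2\beta$, add it to $\cC_h$, set $\pi^{h,s}=\pi$, and go to Step~2. Otherwise return $\pi$.
\end{enumerate}

\paragraph{Algorithm 2: One phase.}
\begin{enumerate}
\item Estimate $\widehat\mu_1$ and $\hT$. Set $w_{h,s}\equiv1$ for all covered pairs.
\item At each covered pair, obtain $g^+,g^-$ as in Lemma~\ref{lem:est}(b), and test $g^+$, $g^-$, $1$ and $w_{h,s}/W$.
\item Call the surrogate planner to obtain $\pi$.
\item Draw $J$ trials and test all the functions \eqref{eq:rollout}.
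\item Return $\pi$.
\end{enumerate}
Whenever a test fails, apply \eqref{eq:update} and return to Step~2.

\section{Missing Details in Section~\ref{sec:revisit}}\label{app:revisit}

\begin{proof}[Proof of Proposition~\ref{prop:pitfall}]
The state $(i,b)$ is uniform on $[n]\times\{0,1\}$ and never changes. The observations are $o_1=(i,b)$ and $o_2=i$. The only reward is $\frac12\one[a_2=b]$.

For $c:[n]\times\{0,1\}\to\{0,1\}$, let $\phi_c$ apply $c$ to first-step observations and give each second-step observation its own further code. Say that $c$ \emph{splits} $i$ if $c(i,0)\ne c(i,1)$. If $c$ splits $k$ indices, the best policy that reads $o_1$ through $c$ has value $\frac14(1+k/n)$. Call $c$ a \emph{decoy} if $k\le n/2$.

Let $\Phi$ consist of $\phi_c$ for all decoys $c$, together with $\phi_{c^\star}$ for a uniformly random $c^\star$ that splits every index. Then $\cF$ consists of the decoys, the indicators of second-step observations, and the two functions $c^\star$ and $1-c^\star$. Functions of first-step observations are extended by zero. The oracle breaks ties against $c^\star$ and $1-c^\star$, and otherwise by a fixed order. It suffices to bound the probability that it returns one of these two functions.

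Fix a query $u$. Put $m_i=(u(i,0)+u(i,1))/2$ and $t_i=|u(i,0)-u(i,1)|/2$. The score of $c^\star$ is distributed as $\sum_im_i+\sum_i\xi_it_i$, with independent uniform signs $\xi_i$. Let $I$ index the $n/2$ largest $t_i$, and let $t=\min_{i\in I}t_i$. Consider the decoy that selects the heavier observation for $i\in I$, and equals $\one[m_i>0]$ on both observations for $i\notin I$. It scores at least $\sum_im_i+\sum_{i\in I}t_i$. So $c^\star$ can be returned only if
\[
\sum_{i\notin I}\xi_it_i>2t\,\big|\{i\in I:\xi_i=-1\}\big|.
\]
This is impossible if $t=0$. Otherwise, by Hoeffding's inequality, the count is below $n/8$ with probability at most $e^{-n/16}$, and the left side exceeds $tn/4$ with probability at most $e^{-n/16}$. The same bounds apply to $1-c^\star$.

Now run the algorithm against the oracle with these two functions removed. Its queries are independent of $c^\star$. By a union bound, the real oracle gives the same $q$ answers except with probability $4qe^{-n/16}$.
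\end{proof}

\section{Missing Details in Section~\ref{sec:main}}\label{app:main}

We first show that noisy labels supply everything the algorithm needs.

\begin{lemma}[Estimation]\label{lem:est}
Each of the following can be done with failure probability $\delta'=\delta\Lambda^{-O(1)}$.
\begin{enumerate}
\item[(a)] Using $\Lambda^{O(1)}$ episodes, estimate to the accuracies required above: $\mu_1$; $d_h^\pi(s)$ for a given $\pi$; and, for covered $(h,s)$, both $\TT_h(\cdot\mid s,a)$ and $\Delta_{h,s}(u)$ for a given $u:\cO\to[0,1]$.
\item[(b)] Using $\Lambda^{O(1)}n_\star$ episodes and two oracle calls, find $g^\pm:\cO\to[0,1]$ such that $\pm\Delta_{h,s}(f)\le\pm\Delta_{h,s}(g^\pm)+3\alpha$ for all $f\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in\mathbb R^\cS$ have coordinate sum $t$, and let $e$ be a standard basis vector. Then $|t|\le\|\LL^\top x\|_1$, and $x-te$ is a multiple of a difference of two distributions. Hence
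\[
\|x\|_1\le\|x-te\|_1+|t|\le\frac{\|\LL^\top x\|_1+|t|}{\gamma}+|t|\le\frac3\gamma\|\LL^\top x\|_1 .
\]
The functional $\LL^\top x\mapsto x_s$ is thus well defined and has norm at most $3/\gamma$. By the Hahn--Banach theorem there is $\chi_s:\cY\to[-3/\gamma,3/\gamma]$ with $\sum_y\LL(y\mid s')\chi_s(y)=\one[s'=s]$ for all $s'$. Linear programming finds such a function. Given the trajectory, the variables $\chi_s(y_h)$ have means $\one[s_h=s]$ and are independent across steps.

(a) We have $d_h^\pi(s)=\EE^\pi\chi_s(y_h)$, which also covers $\mu_1$. Next run the mixture that defines $d_h$, and choose $a_h$ uniformly. Then $d_h(s)=\EE\chi_s(y_h)$, and
\[
\TT_h(s'\mid s,a)=\frac{A\,\EE\big[\chi_s(y_h)\chi_{s'}(y_{h+1})\one[a_h=a]\big]}{d_h(s)},\qquad
\Delta_{h,s}(u)=\frac{\EE[\chi_s(y_h)u(o_h)]}{d_h(s)}-\EE[w_{h,s}(o_h)u(o_h)].
\]
Transitions are needed only for $h<H$. All variables are bounded by $\Lambda^{O(1)}$ and $d_h(s)\ge1/W$, so Hoeffding's inequality gives the claim. Estimated distributions are projected onto the simplex in $\ell_1$, which at most doubles their error.

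(b) Obtain $\widehat d$ with $|d_h(s)/\widehat d-1|\le\alpha$. The variable $X=\chi_s(y_h)/\widehat d-w_{h,s}(o_h)$ satisfies $|X|\le M:=7W/\gamma$. From each episode form an example $(o_h,z)$, where $z\in\{\pm1\}$ has conditional mean $X/M$. For every $u:\cO\to[0,1]$,
\[
\big|M\,\EE[z\,u(o_h)]-\Delta_{h,s}(u)\big|\le\alpha .
\]
Call the oracle with accuracy $\alpha/M$, once with labels $z$ and once with labels $-z$. Applying the last display to $f$ and to $g^\pm$ proves (b).
\end{proof}

In the next two proofs we omit the subscripts $(h,s)$ and write $\|\cdot\|$ for the $L^2(\nu_h)$ norm.

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Initially $\|w^\star-1\|^2\le\EE_{\nu_h}(w^\star)^2\le W$. If a test fails with sign $\xi$, then $\xi\Delta(u)>\alpha$. Clipping does not increase the distance to $w^\star\in[0,W]$. So the new squared distance is at most
\[
\|w^\star-w-\alpha\xi u\|^2=\|w^\star-w\|^2-2\alpha\xi\Delta(u)+\alpha^2\|u\|^2\le\|w^\star-w\|^2-\alpha^2 .
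\]
There are at most $SH$ covered pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:features}]
A function that passes its test has $|\Delta(u)|\le3\alpha$.

(a) We have $\Delta(1)=1-Z$. Also $|\EE_{\nu_h}[wu]-\EE_{\tO}u|=|Z-1|\,\EE_{\tO}u\le3\alpha$.

(b) Lemma~\ref{lem:est}(b) gives $|\Delta(f)|\le6\alpha$ for $f\in\cF$, so $\gap(f)\le9\alpha$ by (a). Since $\gap(1)=0$, the claim follows from the triangle inequality.

(c) The posterior of $s$ under the prior $d_h$ is $d_h(s)w^\star$. Hence $w^\star$ agrees $\nu_h$-almost everywhere with an element of $\hull_{BW}(\cF)$, and $|\Delta(w^\star)|\le6\alpha BW$. The test of $w/W$ gives $|\Delta(w)|\le3\alpha W$. Therefore
\[
\|w^\star-w\|^2=\Delta(w^\star)-\Delta(w)\le9\alpha BW=\lambda^2/4 .
\]
By Cauchy--Schwarz and (a), $\gap(u)\le\lambda/2+3\alpha\le\lambda$.
\end{proof}

For a fixed policy, let $U_h(\sigma,s)=\EE_{o\sim\OO_h(\cdot\mid s)}V_h(\sigma,o,s)$ be its value just before the observation. Define $\widetilde U,\widetilde V$ in the surrogate, and $U^{\rm c},V^{\rm c}$ in the stopped true model, in the same way. At uncovered states $\widetilde U_h=U_h^{\rm c}=(H-h+1)/H$. All these values lie in $[0,1]$, so replacing one true transition or initial distribution by its estimate changes an expectation by at most $\alpha$.

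\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
Let $\kappa=\lambda+2\err(\pi)$, or $\kappa=\lambda$ if $\cF$ represents the posteriors. By Lemma~\ref{lem:features}, $\gap_{h,s}(V_h(\sigma,\cdot,s))\le\kappa$ for every history $\sigma$ and every covered pair. We show by backward induction that, for all $\sigma$ and $s$,
\[
\widetilde U_h(\sigma,s)\ge U_h(\sigma,s)-(H-h)(\alpha+\kappa)-\kappa .
\]
This is immediate if $s$ is uncovered. Suppose that $s$ is covered. Then, for every $o$,
\[
\widetilde V_h(\sigma,o,s)\ge V_h(\sigma,o,s)-(H-h)(\alpha+\kappa).
\]
For $h=H$ the two sides are equal. For $h<H$ this follows from the induction hypothesis and the accuracy of $\hT_h$. Average over $o\sim\tO_h(\cdot\mid s)$, and then replace $\tO_h$ by $\OO_h$ on the right at a cost of $\kappa$. This completes the induction. Averaging over $s_1$ costs one more $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
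For a trial, let $G=\max_{h,\,s\in\cC_h}\gap_{h,s}(u_{h,s})\in[0,1]$, with $G=0$ if nothing is covered. A rollout visits each step once, so reading its draws from a random seed gives it the surrogate law. Thus $\EE_\omega u_{h,s}(o)=\widetilde V_h(\sigma_h,o,s)$. By Jensen's inequality, for every real episode and every covered $(h,s)$,
\begin{equation}\label{eq:jensen}
\gap_{h,s}\big(\widetilde V_h(\sigma_h,\cdot,s)\big)\le\EE_\omega G .
\end{equation}

Under the real law of $\pi$, define
\[
e_h=\EE^\pi\Big[\one[s_1,\dots,s_{h-1}\text{ are covered}]\,\big(\widetilde U_h-U_h^{\rm c}\big)(\sigma_h,s_h)\Big].
\]
The difference inside vanishes if $s_h$ is uncovered. If $s_h$ is covered, it equals
\[
\big(\EE_{\tO_h(\cdot\mid s_h)}-\EE_{\OO_h(\cdot\mid s_h)}\big)\widetilde V_h
+\EE_{\OO_h(\cdot\mid s_h)}\big[\widetilde V_h-V_h^{\rm c}\big].
\]
The first term is bounded by \eqref{eq:jensen}. The second is zero for $h=H$. For $h<H$, it is at most $\alpha$ plus the real conditional expectation of $\widetilde U_{h+1}-U^{\rm c}_{h+1}$. Hence $e_H\le\EE G$ and $e_h\le\EE G+\alpha+e_{h+1}$. It follows that
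\[
\widetilde v(\pi)-v^{\rm c}(\pi)\le\alpha+e_1\le H\alpha+H\,\EE G .
\]

The hypothesis now gives $\EE G>\lambda$, so $\PP(G>\lambda/2)\ge\lambda/2$. With probability at least $1-\delta'$, one of the $J$ trials has $G>\lambda/2\ge6\alpha$. By Lemma~\ref{lem:features}(a), that trial contains a function with $|\Delta_{h,s}(u_{h,s})|>3\alpha$. Its test fails, unless an earlier one has already failed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the planner of Lemma~\ref{lem:sample} with the solver of Lemma~\ref{lem:tabular}(a), or any other surrogate planner. Suppose first that every randomized step meets its guarantee.

A state is added to the cover only when $d_h^\pi(s)\ge\beta$, as required. There are at most $SH+1$ phases, and Lemma~\ref{lem:progress} bounds the number of restarts in each.

Let $\widehat\pi$ be the output of the last phase. All its tests passed. By Lemma~\ref{lem:detect}, Definition~\ref{def:planner} and Lemma~\ref{lem:optimism}, every $\pi\in\Pi$ satisfies
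\begin{align*}
v^{\rm c}(\widehat\pi)&\ge\widetilde v(\widehat\pi)-H(\alpha+\lambda)
\ge\widetilde v(\pi)-\epsilon/8-H(\alpha+\lambda)\\
&\ge v(\pi)-2H\err(\pi)-\epsilon/8-2H(\alpha+\lambda)
\ge v(\pi)-2H\err(\pi)-\epsilon/2 .
\end{align*}
The last step uses $2\alpha\le\lambda$ and $H\lambda=\epsilon/8$. The term $2H\err(\pi)$ is absent if $\cF$ represents the posteriors. At termination, every uncovered state has $d_h^{\widehat\pi}(s)\le3\beta$. So \eqref{eq:stop} gives $v(\widehat\pi)\ge v^{\rm c}(\widehat\pi)-\epsilon/2$, which proves the value bounds.

It remains to count resources. A draw from $\nu_h$ takes one episode. To draw from $\tO_h(\cdot\mid s)$, sample $o\sim\nu_h$ and accept it with probability $w_{h,s}(o)/W$. We do this only after the feature tests pass, when the acceptance rate is at least $1/(2W)$. So $O(W\log(1/\delta'))$ attempts suffice, except with probability $\delta'$.

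In total there are $\Lambda^{O(1)}\log(1/\delta')$ estimates, oracle calls, planner calls, rejection samplers and uses of Lemma~\ref{lem:detect}. Each uses fresh randomness, so its guarantee holds conditionally on the past. Choose $\delta'=\delta\Lambda^{-c'}$ for a large constant $c'$. A union bound over the first step that misses its guarantee gives total failure probability at most $\delta$. We abort the algorithm if it exceeds the stated budget.
\end{proof}

\section{Missing Details in Section~\ref{sec:plan}}\label{app:plan}

We absorb the stopping payment into the reward by setting
\[
\bar r_h(s,a)=r_h(s,a)+\tfrac{H-h}{H}\,\hT_h(\cS\setminus\cC_{h+1}\mid s,a)\quad(h<H),\qquad \bar r_H=r_H .
\]
For a nonnegative vector $x$ on $\cC_h$, let $T_{h,a}x$ be the restriction of $\sum_sx(s)\hT_h(\cdot\mid s,a)$ to $\cC_{h+1}$. Let $\ell_{h,s}=w_{h,s}/Z_{h,s}\in[0,2W]$, and let $\odot$ denote the coordinatewise product. The optimal action values of the surrogate, extended from beliefs to nonnegative vectors, satisfy
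\begin{equation}\label{eq:bellman}
Q_h(x,a)=\langle x,\bar r_h(\cdot,a)\rangle+\EE_{o\sim\nu_{h+1}}\max_{a'}Q_{h+1}\big(\ell_{h+1}(o)\odot T_{h,a}x,\ a'\big).
\end{equation}
The second term is zero if $h=H$ or $\cC_{h+1}=\emptyset$. By induction, $Q_h(\cdot,a)$ is monotone and positively homogeneous. Also $0\le Q_h(x,a)\le\|x\|_1$.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\theta=\epsilon/(256H^2)$.

\emph{Step 1: one fixed belief.}
Fix a step $h$ and a belief $b$, and draw a sampled model. Let $Q'$ satisfy \eqref{eq:bellman} with each $\nu_k$ replaced by the empirical distribution of its sample. Put $m_{k,s}=\frac1N\sum_i\ell_{k,s}(o_{k,i})$. The optimal action values $\widehat Q$ of the sampled model satisfy the same recursion as $Q'$, with $\ell_{k,s}/m_{k,s}$ in place of $\ell_{k,s}$.

Unroll the recursion for $Q'_h(b,\cdot)$. It visits at most $H(NA)^H$ pairs $(x,a)$, indexed by sequences of actions and sample indices. A vector $x$ at step $k$ depends only on the samples of steps up to $k$. It is therefore independent of the sample of step $k+1$. The integrand in \eqref{eq:bellman} lies in $[0,2W\|x\|_1]$. By Hoeffding's inequality, except with probability
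\[
\zeta=2\big(H(NA)^H+2SH\big)\exp\big(-N\theta^2/(2W^2)\big),
\]
the following two statements hold:
\begin{enumerate}
\item[(i)] at every visited pair, the empirical mean of that integrand is within $\theta\|x\|_1$ of its expectation;
\item[(ii)] $|m_{k,s}-1|\le\theta$ for all covered pairs.
\end{enumerate}

Let $e_k$ be the largest value of $|Q'_k(x,a)-Q_k(x,a)|/\|x\|_1$ over visited pairs at step $k$ with $x\ne0$, or zero if there are none. By (ii),
\[
\frac1N\sum_i\big\|\ell_{k+1}(o_{k+1,i})\odot T_{k,a}x\big\|_1\le(1+\theta)\|x\|_1 .
\]
Together with (i), this gives $e_k\le\theta+(1+\theta)e_{k+1}$. Since $e_H=0$, we get $e_h\le(1+\theta)^H-1\le2H\theta$.

Monotonicity, homogeneity and (ii) also give $(1-\theta)^H\widehat Q\le Q'\le(1+\theta)^H\widehat Q$. Since $\widehat Q_h(b,a)\le1$, we conclude that
\begin{equation}\label{eq:sampled}
|\widehat Q_h(b,a)-Q_h(b,a)|\le4H\theta\qquad\text{for all }a .
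\end{equation}

\emph{Step 2: the policy.}
Draw $H$ independent sampled models, one for each decision. The policy maintains
\[
x_1=w_1(o_1)\odot\widehat\mu_1|_{\cC_1},\qquad x_{h+1}=w_{h+1}(o_{h+1})\odot T_{h,a_h}x_h .
\]
At step $h$ it sets $\widehat b_h=x_h/\|x_h\|_1$. It computes $\widehat Q_h(\widehat b_h,\cdot)$ in the $h$-th model to within $\epsilon/(64H)$ and acts greedily. If $x_h=0$, it takes a fixed action. This policy reads observations only through $w$.

Run it in the surrogate. Let $b_h$ be the posterior of the state, given the history and given that the process has not stopped. It obeys the same recursion with $\ell$ in place of $w$. By Lemma~\ref{lem:features}(a), $b_h$ and $\widehat b_h$ agree coordinatewise up to a factor
\[
\Big(\frac{1+3\alpha}{1-3\alpha}\Big)^H\le1+14H\alpha .
\]
Hence $|Q_h(b_h,a)-Q_h(\widehat b_h,a)|\le14H\alpha$.

The belief $\widehat b_h$ is independent of the $h$-th model. So \eqref{eq:sampled} holds at all decisions of an episode except with probability $H\zeta$, taken over the models and the episode. By Markov's inequality, except with probability $32H\zeta/\epsilon$ over the models, it fails in at most an $\epsilon/32$ fraction of episodes.

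Fix such models. Compare our policy with one that switches to optimal play at the first decision where \eqref{eq:sampled} fails. Their values differ by at most $\epsilon/32$. The loss of the second policy is the expected sum of its gaps $\max_aQ_h(b_h,a)-Q_h(b_h,a_h)$. So our policy loses at most
\[
2H\Big(\frac{\epsilon}{64H}+4H\theta+14H\alpha\Big)+\frac\epsilon{32}\le\frac\epsilon8 ,
\]
where $28H^2\alpha\le\epsilon/32$ by \eqref{eq:par}.

\emph{Step 3: decodability.}
Let $D_k$ be the weak decoder. By Lemma~\ref{lem:features}(b),
\[
\EE_{\nu_k}\big[\ell_{k,s}(o)D_k(s\mid o)\big]\ge\rho-\lambda .
\]
Except with probability $H\zeta$, in all $H$ models statement (ii) holds and the empirical means of these variables are within $\theta$ of their expectations. In that case the decoder $i\mapsto D_k(\cdot\mid o_{k,i})$ recognizes $s$ with probability at least $(\rho-\lambda-\theta)/(1+\theta)\ge\rho/2$.

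Finally, $\log(H(NA)^H)$ is only logarithmic in $N$. So some $N=\Lambda^{O(1)}$ makes the total failure probability, which is at most $33H\zeta/\epsilon$, smaller than $\delta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tabular}]
Optimal values are maxima of linear functions of the belief with coefficients in $[0,1]$. They are therefore $1$-Lipschitz in $\ell_1$. A probability vector with $k$ coordinates can be rounded to a probability vector of multiples of $1/G$, without enlarging its support, with $\ell_1$ error at most $k/G$. Backward dynamic programming that rounds once per step thus has error at most $Hk/G$. Taking $k=S$ and $G=\lceil HS/\eta\rceil$ proves (a).

For (b) we use the representation of beliefs from \cite{djs}. Find decoders of accuracy $\rho'$ by linear programming, and append the decoder's random output to each observation. This does not change optimal values. Call a step a \emph{hit} if that output equals the state. Given the past and the current state, a hit has probability at least $\rho'$. Count the starting step as a hit.

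Let $L=\lceil\log(2H/\eta)/\rho'\rceil$. Terminate the process, with no further reward, after $L$ consecutive steps without a hit. This changes the value of every policy by at most $H(1-\rho')^L\le\eta/2$. Add to the hidden state the number $j\in\{0,\dots,L-1\}$ of steps since the last hit.

Given $j$, the state at the last hit is the decoder output at that step, or has the starting distribution if that step is the start. So the conditional law of the current state given $j$ is determined by the time and the last $L$ observations and actions. A belief is therefore described by this window and by the distribution $p$ of $j$. Any belief of this form, with $p$ supported on values of $j$ that are possible for the window, updates to another belief of this form.

Run dynamic programming over times, windows and rounded vectors $p$, with $k=L$ and $G=\lceil2HL/\eta\rceil$. The rounding error is at most $\eta/2$, and there are at most $H(NSA)^L(G+1)^L$ entries. This proves (b).
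\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\emph{Cost of the corrections.}
Let $T_{\rm plan}$ bound the time to construct a planner's policy, and the time for that policy to make one decision, when the vectors $w_h(o)$ are given. The policy tests call the planner's policy, which itself uses $w$. We must check that this does not cause a recursive blowup.

Let $w^t$ be the likelihoods after $t$ corrections in a phase. If correction $t+1$ comes from a feature test, then $w_h^{t+1}(o)$ is obtained from $w_h^t(o)$ and at most one evaluation of an oracle output. If it comes from a policy test, we store the policy, the actions and seed of the trial, and the vectors $w^t_k(o')$ of all observations $o'$ in the trial. By Definition~\ref{def:planner}, the function \eqref{eq:rollout} can then be evaluated from $w_h^t(o)$ and these stored data with at most $H$ decisions. It needs no further evaluation of $w^t$.

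So $w_h^t(o)$ is computed in one pass through the corrections, in time $\Lambda^{O(1)}T_{\rm plan}$. Each correction adds $\Lambda^{O(1)}$ bits to the numbers involved. Policies from earlier phases keep their own lists of corrections and are used only to collect data. The total time is therefore $n_\star\Lambda^{O(1)}T_{\rm plan}$. Parts (a) and (b) now follow from Lemmas~\ref{lem:sample} and~\ref{lem:tabular}, with $\eta=\epsilon/(64H)$ and $\rho'=\rho/2$.

\emph{Part (c).}
We use the distillation scheme of \cite{cai} inside the surrogate. Compute an optimal state-based policy $\pi^E$ of the surrogate by dynamic programming. Its value is at least $\sup_{\pi\in\Pi}\widetilde v(\pi)$. Decode states recursively with
\[
g_h(s,a,o)\in\arg\max_{s'\in\cC_h}\ \hT_{h-1}(s'\mid s,a)\,w_{h,s'}(o),
\]
using $\widehat\mu_1$ at the first step, and apply $\pi^E$ to the decoded state. This policy reads observations only through $w$ and has $T_{\rm plan}=\Lambda^{O(1)}$.

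Fix a covered state $s$ at step $h-1$ and an action $a$. Say that a decoder \emph{errs} if the next surrogate state is covered and is decoded incorrectly. Covered states are reachable in $\cP$. So whenever $\TT_{h-1}(s'\mid s,a)>0$, we have $\psi_h(s,a,o)=s'$ almost surely under $\OO_h(\cdot\mid s')$. For covered $s'$, Lemma~\ref{lem:features}(b) shows that this event has probability at least $1-9\alpha B$ under $\tO_h(\cdot\mid s')$. The states with $\TT_{h-1}(s'\mid s,a)=0$ have total mass at most $\alpha$ under $\hT_{h-1}$. Hence $\psi_h$ errs with probability at most $10\alpha B$.

Among all decoders $g$, the map $g_h$ maximizes
\[
\sum_{s'\in\cC_h}\hT_{h-1}(s'\mid s,a)\,Z_{h,s'}\,\tO_h\big(\{o:g(s,a,o)=s'\}\mid s'\big).
\]
Removing the factors $Z_{h,s'}$ changes this sum by at most $3\alpha$, and turns it into the probability that the next state is covered and correctly decoded. So $g_h$ errs with probability at most $10\alpha B+6\alpha\le16\alpha B$. The same argument applies at the first step.

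Couple our policy with $\pi^E$ until the first decoding error. It loses at most $16H\alpha B\le\epsilon/8$, so this is a surrogate planner.
\end{proof}

\section{Missing Details in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
(a) Given a distribution of examples $(o,z)$, let the state be $z$, the observation $o$, and the reward $\one[a=z]$. One example simulates one episode with an exact label. The policy that plays $+1$ exactly when $f(o)=1$ has critic $f$ at $z=1$ and $1-f$ at $z=-1$. Both functions lie in $\hull_2(\cF)$, so this policy has $\err=0$. The learner's output is a randomized classifier $g(o)=\widehat\pi(+1\mid o)$, with value $\PP(z=-1)+\EE[zg(o)]$. It therefore meets the oracle guarantee with accuracy $\epsilon$.

(b) By compactness, some nonzero vector $x$ with coordinate sum zero has $\|\LL^\top x\|_1=\gamma\|x\|_1$. Normalize its positive and negative parts. This gives distributions $b,b'$ with disjoint supports whose label distributions are at total variation distance $\gamma$. Call the states in the support of $b$ \emph{good}.

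Choose $a^\star\in\{0,1\}^{H/2}$ uniformly, and let $s_1\sim b$. Let $s_{h+1}\sim b$ if $s_h$ is good and either $h>H/2$ or $a_h=a_h^\star$. Otherwise let $s_{h+1}\sim b'$. Good states pay $1/H$ at steps $h>H/2$, and all other rewards are zero. The value of a policy is half the probability that it plays $a^\star$.

Consider a reference experiment in which all labels are independent draws from $\LL^\top b'$ and all displayed rewards are zero. It is independent of $a^\star$. In the real experiment, given $a^\star$ and the learner's view so far, each label has law $\LL^\top b$ or $\LL^\top b'$. So the two experiments can be coupled to agree until $a^\star$ is played, except with probability $nH\gamma$.

Count one run of the output policy as an additional episode. In the reference experiment, $a^\star$ is played in one of these $n+1$ episodes with probability at most $(n+1)2^{-H/2}$. A $1/4$-optimal policy plays $a^\star$ with probability at least $1/2$. Hence
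\[
\frac23\cdot\frac12\le nH\gamma+(n+1)2^{-H/2}.
\]
One of the two terms on the right is at least $1/6$, which gives the bound.
\end{proof}

\end{document}
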